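\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ob}{\overline{\beta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A short proof of a corrected verification theorem for the finite horizon zero-sum optimal switching game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
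\maketitle

\begin{abstract}
A theorem of Hamad\`ene, Martyr and Moriarty (arXiv:1806.00345) states that a solution $Y$ of a system of doubly reflected BSDEs with interconnected barriers is the value of a zero-sum switching game, both when controls are played against controls and when non-anticipative strategies are played against controls. We show by a two-mode example that the first assertion is false. We then give a short proof of the remaining assertions, with $Y$ in place of that value. Suppose that the switching costs are continuous and non-negative, that the consistency and non-free loop conditions hold pathwise, and that the system has a square-integrable solution. Then $Y$ is the value in strategies, each player has an optimal strategy, and some pair of square-integrable controls has payoff exactly $Y$.
\end{abstract}

\noindent\textbf{MSC2010 Classification:} 91A15, 91A55, 91A05, 93E20, 60G40.
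\smallskip

\noindent\textbf{Key words:} optimal switching games, non-anticipative strategies, backward stochastic differential equations, verification theorem.

\section{Zero-sum optimal switching game}

In a zero-sum switching game two players each choose an operating mode from a finite set and pay the opponent whenever they change it. The pair of current modes determines a reward, which player 1 maximises and player 2 minimises.

The problem with one player is well understood, through Snell envelopes \cite{DHP} and through reflected backward stochastic differential equations (BSDEs) \cite{HT10,HMo}. With two players, the Markovian game has been treated by viscosity solutions \cite{TH}, using strategies in the sense of Elliott and Kalton \cite{EK}. The probabilistic approach leads to the following system, indexed by the pairs of modes $(i,j)\in\Gamma=\Gamma^1\times\Gamma^2$: for $0\le t\le T$,
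\begin{equation}\label{system}
\begin{aligned}
(a)\quad & Y^{i,j}_t=h^{i,j}+\int_t^T f^{i,j}_r\,dr+K^{i,j}_T-K^{i,j}_t-\int_t^T Z^{i,j}_r\,dB_r;\\
(b)\quad & L^{i,j}_t\le Y^{i,j}_t\le U^{i,j}_t;\\
(c)\quad & \int_0^T(Y^{i,j}_r-L^{i,j}_r)\,dK^{i,j,+}_r=\int_0^T(U^{i,j}_r-Y^{i,j}_r)\,dK^{i,j,-}_r=0.
\end{aligned}
\end{equation}
Here $f$ and $h$ are the running and terminal rewards, and $K^{i,j}=K^{i,j,+}-K^{i,j,-}$ is the Jordan decomposition. The barriers are built from $Y$ and the switching costs $\hat g$, $\check g$:
\[
L^{i,j}=\max_{k\ne i}\{Y^{k,j}-\hat g^{i,k}\},\qquad
U^{i,j}=\min_{\ell\ne j}\{Y^{i,\ell}+\check g^{j,\ell}\}.
\]

Existence for \eqref{system} is studied in \cite{HT15} for constant costs and in \cite{DHMZ} for Markovian data. The latter paper identifies $Y$ with the value of the game when each reward is the sum of a term depending on $i$ and a term depending on $j$. A variant with cyclic switching is considered in \cite{HMu}. For general rewards, Theorem 3.1 of Hamad\`ene, Martyr and Moriarty \cite{HMM} makes three assertions whenever \eqref{system} has a solution:
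\begin{enumerate}[(i)]
\item the game of controls against controls has a value $V$, and $V=Y$;
\item some admissible pair of controls has payoff $V$;
\item the two games of strategies against controls have value $V$, and optimal strategies exist.
\end{enumerate}
Our references are to the arXiv version of \cite{HMM}; we have not compared it with the journal version.

\emph{That theorem cannot be proved as stated, because (i) is false.} In Proposition~\ref{counter} all its hypotheses hold, yet the lower value is at most $3$ and the upper value is at least $4$. The error in \cite{HMM} is in the final step. Lemma 3.5 there places $Y$ above the lower value and below the upper value, and it is used as though it gave the opposite inequalities. The proof of (iii) in \cite{HMM} relies on (i), so it is affected too.

We prove the rest of the theorem. Under the hypotheses of \cite{HMM}, read as in Remark~\ref{reading}, assertions (ii) and (iii) hold with $Y$ in place of $V$. Assertion (i) holds for the value in strategies, and $V=Y$ whenever $V$ exists.

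The proof uses no Dynkin game and no jointly constructed feedback control. A single pathwise identity writes the reward as $Y$, plus a martingale term, plus the difference of the losses the two players incur. A player who switches on touching the barrier loses nothing, and so secures $Y$. To show that no strategy secures more, we let the opponent switch each time the reflecting process has grown by a small fixed amount.

Several ingredients come from earlier work. The identity is the two-player form of the computation in \cite[Section 3]{HT10}. The optimal strategy and the bound on its cost are essentially those of \cite[Lemma 3.5]{HMM}. Our counting lemma quantifies the usual argument that switching times cannot accumulate \cite{HMo}. Waiting for the reflecting process to move is the idea behind the largest optimal stopping time \cite{ElK}, and building a reply step by step is familiar from strategies with delay \cite{CR}. It is also known that differential games in open-loop controls may have no value; see Buckdahn's example in \cite{PZ}.

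Section~\ref{setup} describes the game. Section~\ref{main} contains the theorem, its proof and the counterexample, and ends with a comment on the diffusion case.

\section{Probabilistic setup and notation}\label{setup}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $(\F_t)$. We use three spaces:
\begin{itemize}
\item $\mathcal H^2$, the progressive processes $w$ with $\E\int_0^T|w_t|^2dt<\infty$;
\item $\mathcal S^2_c$, the continuous adapted processes $w$ with $\sup_t|w_t|\in L^2$;
\item $\mathcal K^2_c$, the continuous adapted processes that start at $0$ and have total variation in $L^2$.
\end{itemize}
Besides basic stochastic calculus we need two standard facts \cite{Kal}. The first entry time of a progressive set is a stopping time. A random element of a Polish space has a regular conditional law given any sub-$\sigma$-algebra, and conditional expectations are obtained by integrating against that law.

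\subsection{Costs, rewards and switching controls}

The sets $\Gamma^1$ and $\Gamma^2$ are finite, each with at least two elements, and $m=|\Gamma|$. The rewards satisfy $f^{i,j}\in\mathcal H^2$ and $h^{i,j}\in L^2(\F_T)$. The costs $\hat g^{i,k}$ of player 1 and $\check g^{j,\ell}$ of player 2 belong to $\mathcal S^2_c$, with $\hat g^{i,i}=\check g^{j,j}=0$. We fix an initial state $(s,i,j)\in[0,T]\times\Gamma$ and leave it out of the notation for controls, strategies and values.

\begin{definition}\label{control}
A \emph{control} of player 1 is a sequence $\alpha=(\sigma_n,\xi_n)_{n\ge0}$ with $(\sigma_0,\xi_0)=(s,i)$ and the following properties. The $\sigma_n$ are non-decreasing stopping times, a.s.\ equal to $T$ for large $n$, and $\xi_n\in\Gamma^1$ is $\F_{\sigma_n}$-measurable. For $n\ge1$ we have $\sigma_n<\sigma_{n+1}$ and $\xi_n\ne\xi_{n-1}$ on $\{\sigma_n<T\}$, and $\xi_n=\xi_{n-1}$ on $\{\sigma_n=T\}$. Controls $\beta=(\tau_n,\zeta_n)_{n\ge0}$ of player 2 start from $(s,j)$ and obey the same rules.
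\end{definition}

We identify $\alpha$ with its mode process, given by $\alpha_s=i$ and $\alpha_t=\xi_n$ on $(\sigma_n,\sigma_{n+1}]$. Since the filtration is right-continuous, the controls are exactly the adapted left-continuous $\Gamma^1$-valued processes on $[s,T]$ that start at $i$ and have finitely many jumps. The same applies to $\beta$. The total costs are
\[
C^\alpha=\sum_{s\le t<T}\hat g_t^{\alpha_t,\alpha_{t+}},\qquad
C^\beta=\sum_{s\le t<T}\check g_t^{\beta_t,\beta_{t+}}.
\]
A control is \emph{square-integrable} if its total cost is in $L^2$. The sets of such controls are denoted by $\mathcal A$ and $\mathcal B$.

\begin{definition}\label{strategy}
A \emph{non-anticipative strategy} of player 1 is a map $\oa$ from the controls of player 2 to those of player 1 such that $\oa(\mathcal B)\subset\mathcal A$ and, for every stopping time $\nu$ with values in $[s,T]$,
\[
\beta=\beta'\text{ on }[s,\nu]\text{ a.s.}\quad\Longrightarrow\quad
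\oa(\beta)=\oa(\beta')\text{ on }[s,\nu]\text{ a.s.}
\]
These strategies form the set $\mathscr A$. The set $\mathscr B$ for player 2 is defined symmetrically.
\end{definition}

A \emph{move} $\gamma\to\gamma'$ between elements of $\Gamma$ changes exactly one coordinate, and it belongs to the player who owns that coordinate. Its signed cost $\varphi^{\gamma,\gamma'}$ is $-\hat g^{k,k'}$ if player 1 moves from $k$ to $k'$, and $\check g^{\ell,\ell'}$ if player 2 moves from $\ell$ to $\ell'$. A \emph{chain} is a finite sequence of moves $\gamma_0\to\dots\to\gamma_N$ made at times $\rho_1\le\dots\le\rho_N$ in $[0,T]$.

Listing the switches of two controls in chronological order gives a chain from $\gamma_0=(i,j)$, called their \emph{coupling}. Simultaneous switches may be listed with player 1 first, as in \cite{HMM}, or with player 2 first. The coupling is \emph{admissible} if the supremum of the absolute partial sums of its signed costs is in $L^2$. That supremum is at most $C^\alpha+C^\beta$, so every pair in $\mathcal A\times\mathcal B$ has an admissible coupling.

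\subsection{The zero-sum switching game}

Write $u_t=(\alpha_t,\beta_t)$. The reward of player 1 is
\[
R(\alpha,\beta)=\int_s^T f_t^{u_t}\,dt+h^{u_T}-C^\alpha+C^\beta .
\]
It does not depend on how simultaneous switches are listed. For $(\alpha,\beta)\in\mathcal A\times\mathcal B$ the payoff is $J(\alpha,\beta)=\E[R(\alpha,\beta)\mid\F_s]$. The lower and upper \emph{values in controls} are
\[
\check V=\esssup_{\alpha\in\mathcal A}\,\essinf_{\beta\in\mathcal B}J(\alpha,\beta),\qquad
\hat V=\essinf_{\beta\in\mathcal B}\,\esssup_{\alpha\in\mathcal A}J(\alpha,\beta),
\]
and the two \emph{values in strategies} are
\[
W^1=\esssup_{\oa\in\mathscr A}\,\essinf_{\beta\in\mathcal B}J(\oa(\beta),\beta),\qquad
W^2=\essinf_{\ob\in\mathscr B}\,\esssup_{\alpha\in\mathcal A}J(\alpha,\ob(\alpha)).
\]

\subsection{Assumptions}

A \emph{loop} is a sequence of moves $\gamma_0\to\dots\to\gamma_p=\gamma_0$ with $p\ge2$ and $\gamma_0,\dots,\gamma_{p-1}$ distinct.

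\begin{assumption}\label{ass}
Almost surely, the following hold for all $t\in[0,T]$.
\begin{enumerate}
\item \emph{Non-negativity:} all the costs $\hat g_t$ and $\check g_t$ are non-negative.
\item \emph{Consistency:} if $g$ is $\hat g$ or $\check g$, and $k_1\ne k_2$, $k_2\ne k_3$, then
\begin{equation}\label{triangle}
g_t^{k_1,k_3}<g_t^{k_1,k_2}+g_t^{k_2,k_3}.
\end{equation}
Moreover, for all modes $k,k'\in\Gamma^1$ and $\ell,\ell'\in\Gamma^2$,
\begin{equation}\label{terminal}
h^{k',\ell}-\hat g_T^{k,k'}\le h^{k,\ell}\le h^{k,\ell'}+\check g_T^{\ell,\ell'}.
\end{equation}
\item \emph{Non-free loop property:} $\sum_{q=1}^p\varphi_t^{\gamma_{q-1},\gamma_q}\ne0$ for every loop.
\end{enumerate}
\end{assumption}

\begin{remark}\label{reading}
This is the setting of \cite{HMM}, with three points of wording read in the way its arguments require. The exceptional null set in Assumption~\ref{ass} does not depend on $t$, since the conditions are applied at random times. Loops of length one, whose cost is always zero, are excluded. The intervals in Definition~\ref{strategy} begin at the initial time of the game, so that a strategy may remember the past.
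\end{remark}

\section{A verification theorem for the zero-sum game}\label{main}

\begin{definition}\label{solution}
A \emph{solution} of \eqref{system} is a family $(Y^\gamma,Z^\gamma,K^\gamma)_{\gamma\in\Gamma}$, with $Y^\gamma\in\mathcal S^2_c$, $Z^\gamma\in\mathcal H^2$ ($\mathbb R^d$-valued) and $K^\gamma\in\mathcal K^2_c$, for which \eqref{system} holds a.s.\ for all $t$.
\end{definition}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $(Y,Z,K)$ be a solution of \eqref{system}. For every initial state $(s,i,j)$ the following hold almost surely.
\begin{enumerate}[(i)]
\item \emph{Value in strategies:} $W^1=W^2=Y^{i,j}_s$. Moreover $\check V\le Y^{i,j}_s\le\hat V$, so the value in controls equals $Y^{i,j}_s$ whenever it exists.
\item \emph{Controls attaining the value:} some pair $(\alpha^*,\beta^*)\in\mathcal A\times\mathcal B$ satisfies $J(\alpha^*,\beta^*)=Y^{i,j}_s$. In particular its coupling is admissible.
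\item \emph{Optimal strategies:} there are $\oa^*\in\mathscr A$ and $\ob^*\in\mathscr B$ such that
\[
\essinf_{\beta\in\mathcal B}J(\oa^*(\beta),\beta)=W^1,\qquad
\esssup_{\alpha\in\mathcal A}J(\alpha,\ob^*(\alpha))=W^2.
\]
\end{enumerate}
\end{theorem}

Since $W^1$ depends only on the data, (i) also shows that the component $Y$ of a solution is unique.

\subsection{Proof of Theorem~\ref{thm}}

The case $s=T$ is trivial, so let $s<T$. Exchanging the players and changing the signs of $f,h,Y,Z,K$ preserves the hypotheses and changes the sign of the reward. Each statement about player 2 therefore has a \emph{mirror image} for player 1.

Define the \emph{slack} of a move $\gamma\to\gamma'$ at time $t$ by
\[
\Delta_t^{\gamma,\gamma'}=Y_t^{\gamma'}-Y_t^{\gamma}+\varphi_t^{\gamma,\gamma'},
\]
and along a chain write $\Delta_n=\Delta_{\rho_n}^{\gamma_{n-1},\gamma_n}$. By \eqref{system}(b), the moves of player 1 have slack $\le0$ and those of player 2 have slack $\ge0$. If $Y_t^\gamma=U_t^\gamma$, then player 2 obtains zero slack by moving to the least minimiser in the definition of $U_t^\gamma$. We call this the \emph{neutral move} from $\gamma$ at time $t$.

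Given two controls and either version of their coupling, define the players' \emph{losses}
\[
D^1=\int_s^T dK_t^{u_t,+}+\sum_{\text{moves of 1}}|\Delta_n|,\qquad
D^2=\int_s^T dK_t^{u_t,-}+\sum_{\text{moves of 2}}|\Delta_n|.
\]
Here $dK_t^{u_t,\pm}$ stands for $\sum_\gamma\mathbf 1_{\{u_t=\gamma\}}dK_t^{\gamma,\pm}$. Put $M=\int_s^TZ_t^{u_t}dB_t$. As $\Gamma$ is finite, $M\in L^2$ and $\E[M\mid\F_s]=0$.

\begin{lemma}\label{identity}
For every pair of controls, almost surely,
\begin{equation}\label{id}
R(\alpha,\beta)=Y_s^{i,j}+M-D^1+D^2.
\end{equation}
\end{lemma}

\begin{proof}
Set $\rho_0=s$ and $\rho_{N+1}=T$, so that $u=\gamma_n$ on $(\rho_n,\rho_{n+1}]$. Apply \eqref{system}(a) to $Y^{\gamma_n}$ on this interval and sum over $0\le n\le N$:
\[
h^{u_T}-Y_s^{i,j}-\sum_{n=1}^N\bigl(Y_{\rho_n}^{\gamma_n}-Y_{\rho_n}^{\gamma_{n-1}}\bigr)
=-\int_s^Tf_t^{u_t}dt-\int_s^TdK_t^{u_t}+M.
\]
The signed costs of the moves add up to $C^\beta-C^\alpha$. Hence $R=Y_s^{i,j}+M-\int_s^TdK_t^{u_t}+\sum_n\Delta_n$, which is \eqref{id}.
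\end{proof}

The non-free loop property is used only in the next lemma.

\begin{lemma}\label{count}
For almost every $\omega$ there is $c(\omega)<\infty$ such that every chain of $N$ moves satisfies $N\le c(\omega)\bigl(1+\sum_{n=1}^N|\Delta_n|\bigr)$.
\end{lemma}

\begin{proof}
Fix $\omega$. There are finitely many loops and the costs are continuous. So there is $\eta>0$ such that the total signed cost of any loop, at any time, has modulus at least $2\eta$. Choose $\delta>0$ so that each $\Delta^{\gamma,\gamma'}$ varies by at most $\eta/m$ on intervals of length $\delta$.

Cut the chain into $\lfloor N/m\rfloor$ consecutive blocks of $m$ moves and a remainder. At most $T/\delta$ blocks last longer than $\delta$. Consider any other block. Some mode is repeated among its $m+1$ modes, so it contains a loop of at most $m$ moves. If all the slacks of this loop are evaluated at the first time of the block, the $Y$ terms cancel and the sum has modulus at least $2\eta$. Evaluating each slack at its own time changes the sum by at most $\eta$. Thus the block contributes at least $\eta$ to $\sum_n|\Delta_n|$, and $\lfloor N/m\rfloor\le T/\delta+\eta^{-1}\sum_n|\Delta_n|$.
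\end{proof}

We now show that player 2 can hold the payoff down to $Y^{i,j}_s$, first with a strategy against a control and then, approximately, with a control against a strategy.

\begin{lemma}\label{feedback}
There is $\ob^*\in\mathscr B$ such that $J(\alpha,\ob^*(\alpha))\le Y_s^{i,j}$ for all $\alpha\in\mathcal A$.
\end{lemma}

\begin{proof}
Given a control $\alpha$, start from $(\tau_0,\zeta_0)=(s,j)$ and define the stopping times
\[
\tau_{n+1}=\inf\bigl\{t\in[\tau_n,T):Y_t^{\alpha_{t+},\zeta_n}=U_t^{\alpha_{t+},\zeta_n}\bigr\}\wedge T.
\]
On $\{\tau_{n+1}<T\}$ the infimum is attained, by right-continuity. There we let $\zeta_{n+1}$ be given by the neutral move from $(\alpha_{\tau_{n+1}+},\zeta_n)$. Elsewhere we put $\zeta_{n+1}=\zeta_n$.

This defines a control $\beta=\ob^*(\alpha)$. Indeed, suppose that $\tau_n=\tau_{n+1}=t<T$ with $n\ge1$, and let $k=\alpha_{t+}$. Then \eqref{triangle} gives
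\[
Y_t^{k,\zeta_{n-1}}=Y_t^{k,\zeta_{n+1}}+\check g_t^{\zeta_{n-1},\zeta_n}+\check g_t^{\zeta_n,\zeta_{n+1}}
>Y_t^{k,\zeta_{n+1}}+\check g_t^{\zeta_{n-1},\zeta_{n+1}}.
\]
This contradicts \eqref{system}(b), or is absurd if $\zeta_{n+1}=\zeta_{n-1}$. Also, $[s,T)$ splits into finitely many intervals on which $\alpha_{t+}$ is constant. On each of them the switches of player 2 form a chain with zero slacks, so they are finite in number by Lemma~\ref{count}.

The path of $\alpha$ on $[s,\nu]$ determines the switches of $\beta$ strictly before $\nu$, and these determine $\beta$ on $[s,\nu]$. Hence $\ob^*$ is non-anticipative.

List simultaneous switches with player 1 first. Then every move of player 2 is neutral. Moreover $Y_t^{u_t}<U_t^{u_t}$ for all but finitely many $t$, so $\int_s^TdK_t^{u_t,-}=0$ by \eqref{system}(c) and the continuity of $K$. Thus $D^2=0$, and \eqref{id} gives $R(\alpha,\beta)\le Y_s^{i,j}+M$. Equivalently,
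\[
C^\beta\le Y_s^{i,j}+M+C^\alpha-\int_s^Tf_t^{u_t}dt-h^{u_T}.
\]
For $\alpha\in\mathcal A$ the right-hand side is in $L^2$. Since $C^\beta\ge0$, we get $\beta\in\mathcal B$. Conditioning on $\F_s$ gives $J(\alpha,\beta)\le Y_s^{i,j}$.
\end{proof}

\begin{lemma}\label{reply}
For every $\oa\in\mathscr A$ we have $\essinf_{\beta\in\mathcal B}J(\oa(\beta),\beta)\le Y_s^{i,j}$.
\end{lemma}

\begin{proof}
Fix $n\ge1$. We build a control with at most $n$ switches, one switch at a time, starting from $(\tau_0,\zeta_0)=(s,j)$. Suppose that $(\tau_0,\zeta_0),\dots,(\tau_k,\zeta_k)$ have been chosen, with $k<n$. Let $\beta^k$ be the control that follows them and then stays at $\zeta_k$. Put $\alpha^k=\oa(\beta^k)$ and define the stopping time
\[
\tau_{k+1}=\inf\Bigl\{t\in[\tau_k,T]:\int_{\tau_k}^t dK_r^{\alpha_r^k,\zeta_k,-}=n^{-2}\Bigr\}\wedge T.
\]
On $\{\tau_{k+1}=T\}$ put $\zeta_{k+1}=\zeta_k$. On $\{\tau_{k+1}<T\}$ we have $\tau_{k+1}>\tau_k$. Let $\gamma=(\alpha^k_{\tau_{k+1}},\zeta_k)$. Because $\alpha^k$ is constant on a left neighbourhood of $\tau_{k+1}$, the measure $dK^{\gamma,-}$ charges every such neighbourhood. By \eqref{system}(c) and continuity, $Y^\gamma=U^\gamma$ at time $\tau_{k+1}$. We let $\zeta_{k+1}$ be given by the neutral move from $\gamma$.

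The final control $\beta^n$ has at most $n$ switches, so it lies in $\mathcal B$. Let $\alpha^n=\oa(\beta^n)$. For $k<n$ we have $\beta^n=\beta^k$ on $[s,\tau_{k+1}]$, and therefore $\alpha^n=\alpha^k$ on that interval. Couple $\alpha^n$ and $\beta^n$ with \emph{player 2 first}, and write $D^1_n$, $D^2_n$ for the losses. Every move of player 2 is then neutral, and each interval $[\tau_k,\tau_{k+1}]$ adds at most $n^{-2}$ to $D^2_n$. Hence
\begin{equation}\label{loss}
D^2_n\le\frac1n+\kappa\,\mathbf 1_{\{\tau_n<T\}},\qquad\text{where }\kappa=\sum_{\gamma\in\Gamma}K_T^{\gamma,-}\in L^2.
\end{equation}

On $\{\tau_n<T\}$ the coupling has at least $n$ moves, and only those of player 1 can have non-zero slack. So Lemma~\ref{count} gives $n\le c\,(1+D^1_n)$ on this event. As soon as $n\ge c(\omega)(1+\kappa(\omega))$, it follows that either $\tau_n=T$ or $D^1_n\ge\kappa$. In both cases \eqref{loss} yields $D^2_n-D^1_n\le1/n$. Thus $(D^2_n-D^1_n)^+$ tends to $0$ a.s., and it is bounded by $1+\kappa$. By \eqref{id} and dominated convergence,
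\[
J(\oa(\beta^n),\beta^n)\le Y_s^{i,j}+\E\bigl[(D^2_n-D^1_n)^+\bigm|\F_s\bigr]\longrightarrow Y_s^{i,j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Proof of (i) and (iii).} The mirror image of Lemma~\ref{reply}, followed by Lemma~\ref{feedback}, gives
\[
Y_s^{i,j}\le W^2\le\esssup_{\alpha\in\mathcal A}J(\alpha,\ob^*(\alpha))\le Y_s^{i,j}.
\]
So equality holds throughout. Since $\ob^*(\alpha)\in\mathcal B$ for $\alpha\in\mathcal A$, Lemma~\ref{feedback} also gives $\check V\le Y_s^{i,j}$. The statements about $W^1$, $\oa^*$ and $\hat V$ are the mirror images of these.

\smallskip
\emph{Proof of (ii).} We use an intermediate value argument. Write $i$ and $j$ also for the controls that never switch, and let $G=\{J(i,j)\ge Y_s^{i,j}\}\in\F_s$. It suffices to find a pair in $\mathcal A\times\mathcal B$ with payoff $Y_s^{i,j}$ on $G$. The mirror image then gives such a pair on the complement of $G$, and the two pairs can be pasted along $G$.

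Let $\beta=\ob^*(i)$. For $r\in[s,T]$, let $\beta^{(r)}$ equal $j$ on $[s,r]$ and $\beta$ on $(r,T]$, and put $R_r=R(i,\beta^{(r)})$. For $r<T$,
\[
R_r=\int_s^rf_t^{i,j}dt+\int_r^Tf_t^{i,\beta_t}dt+\check g_r^{j,\beta_{r+}}+\sum_{r<t<T}\check g_t^{\beta_t,\beta_{t+}}+h^{i,\beta_T}.
\]
So $r\mapsto R_r$ is right-continuous with left limits, and $\sup_r|R_r|\in L^2$. It has no upward jumps, since by \eqref{triangle} and \eqref{terminal}
\begin{align*}
R_r-R_{r-}&=\check g_r^{j,\beta_{r+}}-\check g_r^{j,\beta_r}-\check g_r^{\beta_r,\beta_{r+}}\le0\qquad(s<r<T),\\
R_T-R_{T-}&=h^{i,j}-h^{i,\beta_T}-\check g_T^{j,\beta_T}\le0.
\end{align*}

Let $\psi(r)$ be the mean of $R_r$ under a regular conditional law, given $\F_s$, of the whole path in the Skorokhod space. By dominated convergence, $\psi$ is a.s.\ right-continuous with left limits and has no upward jumps. For any $\F_s$-measurable time $\theta\in[s,T]$ we have $\beta^{(\theta)}\in\mathcal B$ and $J(i,\beta^{(\theta)})=\psi(\theta)$. In particular $\psi(s)\le Y_s^{i,j}$ by Lemma~\ref{feedback}, and $\psi(T)\ge Y_s^{i,j}$ on $G$. Take the $\F_s$-measurable time
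\[
\theta=\inf\{r\in[s,T]:\psi(r)\ge Y_s^{i,j}\}\wedge T.
\]
On $G$, right-continuity gives $\psi(\theta)\ge Y_s^{i,j}$. Conversely, either $\theta=s$ or $\psi(\theta)\le\psi(\theta-)\le Y_s^{i,j}$. Hence $J(i,\beta^{(\theta)})=Y_s^{i,j}$ on $G$.
\end{proof}

\begin{remark}
Like assertion (ii) of \cite[Theorem 3.1]{HMM}, part (ii) says only that the value is attained. By Proposition~\ref{counter}, a saddle point in controls need not exist.

In \cite{HMM} the pair is obtained by letting both players follow their feedback rules. We avoid this because it can force a player to switch twice at one instant, which Definition~\ref{control} forbids. For example, give each player two modes, with switching cost $1$ for player 1 and $2$ for player 2. Let $f=0$ and $(h^{1,1},h^{2,1},h^{2,2},h^{1,2})=(0,1,-1,0)$. Then $Y\equiv h$, $Z=0$, $K=0$ is a solution, and the feedback rules make the moves $(1,1)\to(2,1)\to(2,2)\to(1,2)$, all at time $s$.
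\end{remark}

\subsection{The game in controls need not have a value}

The example is a form of matching pennies.

\begin{proposition}\label{counter}
Let $T=4$, $\Gamma^1=\Gamma^2=\{1,2\}$, $f^{i,j}=\mathbf 1_{\{i=j\}}$ and $h=0$. Let each switch cost $1$ for player 1 and $2$ for player 2. Then Assumption~\ref{ass} holds and \eqref{system} has a solution, but at the initial state $(0,1,1)$,
\[
\check V\le3<4=Y_0^{1,1}\le\hat V.
\]
\end{proposition}

\begin{proof}
Non-negativity and consistency are immediate. A loop consists of two moves of player 1, two moves of player 2, or two moves of each. Its signed cost is $-2$, $4$ or $2$ respectively. So Assumption~\ref{ass} holds.

Take $Z=0$ and
\[
Y_t^{i,i}=4-t,\quad K_t^{i,i}=0;\qquad
Y_t^{i,j}=(3-t)^+,\quad K_t^{i,j}=t\wedge3\quad(i\ne j).
\]
Then \eqref{system}(a) holds. The difference $(4-t)-(3-t)^+$ lies in $[0,1]$, which gives (b). It equals $1$ on $[0,3]$, so $Y^{i,j}=L^{i,j}$ on this interval for $i\ne j$, which gives (c).

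Given $\beta\in\mathcal B$, the control $\alpha=\beta$ lies in $\mathcal A$ and earns $4+C^\beta/2\ge4$. Hence $\hat V\ge4$.

Given $\alpha\in\mathcal A$, let $\beta'$ stay in mode $1$, and let $\beta''$ switch to mode $2$ at time $0$ and stay there. At every positive time exactly one of them agrees with $\alpha$. Therefore
\[
R(\alpha,\beta')+R(\alpha,\beta'')=4+2-2C^\alpha\le6.
\]
One of the two payoffs is thus at most $3$, and $\check V\le3$.
\end{proof}

\subsection{The diffusion framework}

When the data are functions of time and of a diffusion $X$, the paper \cite{DHMZ} gives conditions under which $Y_t^{i,j}=v^{i,j}(t,X_t)$, where $v$ is the viscosity solution of the associated system of variational inequalities. Whenever Assumption~\ref{ass} holds and this solution has the integrability required in Definition~\ref{solution}, Theorem~\ref{thm} identifies $v$ with the value in strategies, without any separation condition on the rewards. The data in Proposition~\ref{counter} are constant, so smoothness of the coefficients does not restore a value in controls.

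\end{document}
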